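# Statistical Parity in Polylogarithmic Time, and Its Price in Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Pasteris, Hicks and Mavroudis showed how to enforce exact statistical parity in adversarial contextual bandits. With $M$ groups, $K$ actions and a tree of $N$ contexts, their algorithm takes $\mathcal O(MNK)$ time per trial. We ask how far its time, regret and memory can be reduced.

The time can be reduced exponentially. On trees with a known distribution, after linear preprocessing, $\mathcal O(\log(MN)\log K)$ arithmetic operations per trial suffice. For parity with respect to the running empirical distribution, $\mathcal O(\log(MN)\log(MK))$ suffice. On trees our regret is $\tilde{\mathcal O}(\sqrt{(1+\psi)KT})$ against fair policies whose variation across edges is at most a given $\psi$. This has no polynomial dependence on $M$, and is optimal up to logarithms when $\psi<2N$ and $T\ge K(1+\psi)$.

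The memory cannot be reduced in the same way. Take $M=K=2$, and require exact empirical parity and $\tilde{\mathcal O}(\sqrt T)$ regret against comparators of logarithmic complexity. If the adversary sees the learner's policies, then $\tilde\Omega(\min\{N,T\})$ bits are necessary, which our algorithm matches. If the adversary is oblivious, $\tilde\Omega(\min\{N,\sqrt T\})$ bits are necessary. On the sequences that prove these bounds, logarithmic memory suffices once parity may be off by a single observation.

## 1 Introduction

A decision rule has *statistical parity* when every protected group receives each action equally often. Let $\mathcal C$, $\mathcal V$ and $\mathcal A$ be sets of protected characteristics, contexts and actions. A policy has statistical parity with respect to a distribution $\rho$ on $\mathcal C\times\mathcal V$ if the action it selects for $(c,v)\sim\rho$ is independent of $c$.

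The SPEW algorithm of Pasteris, Hicks and Mavroudis [16] meets this constraint on every trial of the adversarial contextual bandit problem. To do so it revisits every group, relevant context and action on every trial. Without the constraint, bandit problems on trees can be solved in polylogarithmic time per trial [15]. Since parity ties the whole policy together, one might expect this exponential gap to be inherent.

We show that it is not. Our algorithm, SPOT (Statistical Parity On Trees), handles all three online applications of [16]. In the table below, $\Psi$ is the comparator complexity that [16] uses for the application, $h$ is the height of a hierarchical clustering and $\epsilon$ is the parity tolerance. Regrets are given for a tuned learning rate and without logarithmic factors.

| Application | SPEW time | SPOT time | SPEW regret | SPOT regret |
|---|---|---|---|---|
| Tree, known $\rho$ | $MNK$ | $\log(MN)\log K$ | $\sqrt{(M+\Psi)KT}$ | $\sqrt{(1+\Psi)KT}$ |
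| Empirical parity | $MNK$ | $\log(MN)\log(MK)$ | $\sqrt{(MN+\Psi)KT}$ | $\sqrt{(MN+\Psi)KT}$ |
| Clustering, unknown i.i.d. distribution | $KT$ | $(h+\log M)\log K$ | $\Psi h^2/\epsilon^2+\sqrt{h\Psi KT}$ | $\Psi h/\epsilon^2+\sqrt{\Psi KT}$ |

We then give two lower bounds. The first is a short reduction showing that the regret on trees is now optimal up to logarithms, for $\Psi<2N$ and $T\geq K(1+\Psi)$. The second is specific to exact empirical parity, with two groups and two actions. If a learner has $B$ bits of memory, and $N$ and $T$ exceed a constant multiple of $B$, then an adversary who sees its policies can force regret $\Omega(T/\sqrt B)$. An oblivious adversary can force $\Omega(T/B)$. The reason is that a learner which has forgotten part of the data can be exactly fair only by keeping its policies in a low-dimensional subspace.

Three things stand in the way of simply implementing SPEW faster. Normalising the weights changes the probabilities of all actions. The gradient of the parity penalty involves all contexts. Finally, one new observation changes the empirical frequency of every action.

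SPOT keeps unnormalised weights and treats normalisation and parity alike as packing constraints, enforced by one global scale factor. The probability left unused is allocated so that parity is exact. Each trial then changes weights on only two paths of a tree, for one action each. In the empirical case we round the counts differently for each action, and return the rounding error to the policy exactly.

Unlike SPEW, SPOT does not accept an arbitrary implementation of HEDGE. It applies to hierarchical inductive biases. Related work, and the origins of our tools, are discussed in Appendix A.

## 2 Notation

Let $[n]:=\{1,\dots,n\}$, and let $\Delta_{\mathcal B}$ be the set of distributions on a finite set $\mathcal B$. The indicator of a predicate $P$ is $[\![P]\!]$, and $f(z,\circ)$ is the map $z'\mapsto f(z,z')$. For real arrays, $\langle x,y\rangle$ is the inner product, $\|x\|_1$ is the sum of absolute values and $x_+$ is the entrywise positive part. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ hide factors polylogarithmic in $MNKT$. A fraction with numerator zero is read as zero.

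## 3 Problem Description

The sets $\mathcal C,\mathcal V,\mathcal A$ have sizes $M,N,K\ge2$. Elements of $\mathcal I:=\mathcal C\times\mathcal V$ are *instances*, and $\mathcal I_c:=\{c\}\times\mathcal V$ is a *group*. A *policy* $\pi$ assigns a distribution $\pi(i,\circ)\in\Delta_{\mathcal A}$ to each instance $i$. Trial $t\in[T]$ runs as follows.

1. The learner implicitly selects a policy $\pi_t$.
2. The adversary chooses an instance $i_t=(c_t,v_t)$ and losses $\ell_t\in[0,1]^{\mathcal A}$, and reveals $i_t$.
3. The learner draws $a_t\sim\pi_t(i_t,\circ)$ and observes $\ell_t(a_t)$.

An *oblivious* adversary makes all of its choices before play. An *adaptive* adversary may use the past and the current policy $\pi_t$.

Each $\pi_t$ must have statistical parity with respect to a distribution $\rho_t$. There are two modes.

- In the *fixed* mode, $\rho_t=\rho$ for all $t$, and every group has positive probability.
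- In the *empirical* mode, $\rho_t$ is the empirical distribution of $i_1,\dots,i_{t-1}$. Nothing is required on trial 1.

Let $\mu_t(c,\circ)$ be the distribution of the context given $c$ under $\rho_t$. Parity means that

$$\sum_{v\in\mathcal V}\mu_t(c,v)\,\pi_t(c,v,\circ)$$

is the same for all groups of positive probability. For a group not yet seen we take $\mu_t(c,\circ)$ to be an arbitrary point mass. We also call a policy with parity *fair*.

A *comparator* is a sequence of policies $\tilde\pi_t$, each fair for $\rho_t$. The adversary must commit to $\tilde\pi_t$ by the time it chooses $\ell_t$, which is no restriction for an oblivious adversary. The regret is

$$\mathrm{Reg}:=\mathbb E\sum_{t\in[T]}\Big(\ell_t(a_t)-\langle\tilde\pi_t(i_t,\circ),\ell_t\rangle\Big).$$

In time bounds, real arithmetic, exponentiation, rounding and uniform random draws have unit cost.

## 4 The Algorithm

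### 4.1 The hierarchy

We are given a hierarchical clustering of $\mathcal V$ of height $h$. This is a full binary tree of subsets with root $\mathcal V$ and singleton leaves, in which children partition their parent. We assume that the child containing a given context can be found in constant time.

Take a balanced binary tree whose leaves are the groups, and hang a copy of the clustering below each group. Call the result $\mathcal T$. Its *nodes* are subsets of $\mathcal I$, and each instance lies in at most

$$H:=h+\lceil\log_2M\rceil+1$$

of them. A node is *narrow* if it is contained in a group (possibly equal to it), and *wide* otherwise. Trial $t$ *visits* the nodes containing $i_t$.

A *weighting* is a non-negative array $y$ indexed by $\mathcal T\times\mathcal A$. It defines

$$\xi_y(i,a):=\sum_{I\in\mathcal T:\,i\in I}y(I,a).$$

A comparator has *complexity at most* $\Gamma$ if the adversary can supply, with each $\tilde\pi_t$, a weighting $u_t$ such that $\xi_{u_t}=\tilde\pi_t$ and, surely,

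$$\sum_{t\in[T]}\|(u_t-u_{t-1})_+\|_1\le\Gamma,\qquad u_0:=0 .$$

For example, a fixed policy that is constant on each of $k$ nodes partitioning $\mathcal I$ has complexity at most $k$.

### 4.2 Input

SPOT takes a learning rate $\eta\in[1/(2KT),1/(2K)]$. Define

$$\gamma:=K\eta,\qquad\theta:=\eta/H,\qquad\zeta:=1/\lceil H/\eta^2\rceil,\qquad\Lambda:=\ln(1+H/\eta).$$

At any time some nodes are *active*, and they stay active afterwards. Let $\tau$ bound the number of trials on which any one node is visited while inactive. Each narrow node has a *mass* $n(I)$, and we also use rounded masses $n^+$ and $n^-$.

**Fixed mode.** For $I\subseteq\mathcal I_c$ let $n(I):=\rho(I)/\rho(\mathcal I_c)$, $n^+(I,a):=n(I)$ and $n^-(c,a):=1$. Wide nodes and groups are always active. The application activates other nodes in sibling pairs, no earlier than their parent. It need only supply the mass of a node on activation.

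**Empirical mode.** Let $n(I)$ be the number of visits to $I$ before the current trial. Any node, wide or narrow, is active when $n(I)\ge1/\eta$, so we may take $\tau=\lceil1/\eta\rceil$. Identify $\mathcal A$ with $[K]$. Let $n^+(I,a)$ be the least integer that is at least $n(I)$ and congruent to $a$ modulo $K$. Let $n^-(c,a):=n^+(\mathcal I_c,a)-K$. A visit to $I$ changes $n^+(I,a)$ for exactly one action $a$.

### 4.3 Pseudocode

SPOT maintains a weighting $w$, initially zero. The following quantities refer to the start of the current trial. They are evaluated only where needed.

$$\xi:=\xi_w,\qquad\sigma(i):=\sum_a\xi(i,a),\qquad\omega(c,a):=\sum_v\mu_t(c,v)\,\xi(c,v,a),$$

$$U(c,a):=\sum_{I\text{ wide},\ I\supset\mathcal I_c}w(I,a),\qquad S(c,a):=\sum_{I\subseteq\mathcal I_c}n^+(I,a)\,w(I,a),$$

$$\bar\omega(c,a):=U(c,a)+\frac{S(c,a)}{n^-(c,a)},$$

$$R:=\max_i\sigma(i),\qquad Q:=\sum_a\max_c\bar\omega(c,a),\qquad Z:=\max\{1,R,Q\},$$

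$$q(a):=\max_c\bar\omega(c,a)+\frac{Z-Q}{K},\qquad d(c,a):=q(a)-\omega(c,a).$$

We will see that $d\ge0$. Let $\phi(c,\circ)$ be the distribution proportional to $d(c,\circ)$, or the uniform distribution if $d(c,\circ)=0$. On trial $t$, SPOT does the following, breaking ties by a fixed rule.

1. Receive $i_t$. Set $\lambda\leftarrow0$, and write $p(a):=\eta+(1-\gamma)\xi(i_t,a)/Z$.
2. Draw $a_t$ by one of three branches:
   - with probability $\gamma$, uniformly;
   - with probability $(1-\gamma)\sigma(i_t)/Z$, in proportion to $\xi(i_t,\circ)$;
   - otherwise from $\phi(c_t,\circ)$. We call this the *fill* branch.
3. Receive $\ell_t(a_t)$. Unless the fill branch was taken, add $\dfrac{1-\ell_t(a_t)}{Z\,p(a_t)}$ to $\lambda(I,a_t)$ for every $I\ni i_t$.
4. If $Z>1$:
   - draw $b\in\mathcal A$ uniformly;
   - if $Z=R$, let $j$ be an instance maximising $\sigma$;
   - otherwise let $c$ maximise $\bar\omega(c,b)$, draw $v\sim\mu_t(c,\circ)$ and let $j:=(c,v)$;
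   - subtract $K/Z$ from $\lambda(I,b)$ for every $I\ni j$.
5. For every active $I$ and every $a$ with $\lambda(I,a)\ne0$, set
$$w(I,a)\leftarrow(w(I,a)+\theta)\,e^{\eta\lambda(I,a)}-\theta .$$
Clip the result to $[0,1]$ and round it up to a multiple of $\zeta$.
6. Update the masses and the active nodes.

### 4.4 Description

The array $\xi/Z$ is a partial policy. It uses probability at most one at each instance, and in every group it selects action $a$ with probability at most $q(a)/Z$. The numbers $q(a)/Z$ sum to one. So the probability that a group leaves unused equals its total shortfall from $q/Z$, and the fill branch spends the first on the second. This gives exact parity whatever the values of the active weights.

Step 3 rewards the action that was played. Step 4 pushes down one randomly chosen part of the constraint that determines $Z$. Sampling the action $b$ costs a factor $K$ in variance, but bandit feedback has already cost that factor.

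In the empirical mode $\bar\omega$ slightly overestimates $\omega$, and is cheap to maintain. The shortfall $d$ is defined through the true $\omega$. It is never written down, but it can be sampled exactly.

### 4.5 Performance

**Theorem 4.1.** *In both modes, every policy of SPOT has statistical parity with respect to $\rho_t$. For every adaptive adversary and every comparator of complexity at most $\Gamma$,*

$$\mathrm{Reg}\le\Big(\frac\Lambda\eta+\tau\Big)\Gamma+8\eta KT .$$

*The worst-case time per trial is $\mathcal O(H\log K)$ in the fixed mode and $\mathcal O(H\log(MK))$ in the empirical mode. The space is $\mathcal O(\min\{MNK,\,TH\log(MK)\})$ words. In the fixed mode these bounds exclude the cost of supplying the masses.*

The proof is in Appendix B. Given $\Gamma\ge1$, take

$$\eta:=\min\{1/(2K),\sqrt{\Gamma/(KT)}\}.$$

If $\tau=\mathcal O(1/\eta)$ this gives regret $\tilde{\mathcal O}(\sqrt{\Gamma KT})$. (When the minimum is $1/(2K)$, this follows from $\mathrm{Reg}\le T\le2\sqrt{\Gamma KT}$.)

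## 5 Examples

We now revisit the three applications of [16]. The proofs are in Appendix D.

### 5.1 Trees with a known distribution

Let $\mathcal V$ be the vertex set of a known tree with edge set $\mathcal E$. As in [16], define

$$\Psi(\tilde\pi):=\sum_{(v,v')\in\mathcal E}\ \sum_{c,a}|\tilde\pi(c,v,a)-\tilde\pi(c,v',a)| .$$

**Theorem 5.1.** *Let $\rho$ be known and give every group positive probability. After $\mathcal O(MN)$ preprocessing, SPOT maintains statistical parity with respect to $\rho$ in $\mathcal O(\log(MN)\log K)$ time per trial, with $H=\mathcal O(\log(MN))$. For every fixed fair policy $\tilde\pi$,*

$$\mathrm{Reg}\le\frac{\Lambda\,(1+4H\Psi(\tilde\pi))}{\eta}+8\eta KT .$$

Compared with [16], the term $M$ has become $1$, while $\Psi$ carries one more logarithmic factor.

### 5.2 Empirical statistical parity

Use any balanced clustering of $\mathcal V$. Let $\mathcal P$ be a partition of $\mathcal I$ into nodes. If each $\tilde\pi_t$ is constant on each $I\in\mathcal P$, with value $\tilde\pi_t(I,\circ)$, define

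$$\Psi_{\mathcal P}:=\sum_{t\in[T-1]}\sum_{I\in\mathcal P}\|\tilde\pi_{t+1}(I,\circ)-\tilde\pi_t(I,\circ)\|_1 .$$

**Theorem 5.2.** *SPOT maintains exact empirical parity in $\mathcal O(\log(MN)\log(MK))$ time per trial. For an oblivious adversary, any such $\mathcal P$ and any such comparator,*

$$\mathrm{Reg}=\mathcal O\Big(\frac{\Lambda\,(|\mathcal P|+\Psi_{\mathcal P})}{\eta}+\eta KT\Big).$$

*The weights and counts, which determine everything else that SPOT stores, occupy $\tilde{\mathcal O}(\min\{MNK,T\})$ bits.*

The partition into singletons recovers the regret bound of [16] up to logarithms. Coarser partitions exploit structure in the contexts, and SPOT is not told $\mathcal P$.

### 5.3 Hierarchical clusterings with an unknown distribution

Now the instances are i.i.d. from an unknown $\rho^*$ that gives every group positive probability. The losses are fixed before play and may depend on the instances. Following [16], call $\rho$ *$\epsilon$-close* to $\rho^*$ if, for every policy that is fair for $\rho$, the probability of each action under $\rho^*$ differs between groups by at most $\epsilon$. Let $\Psi'(\tilde\pi)$ be the least size of a partition of $\mathcal I$ into narrow nodes on each of which $\tilde\pi$ is constant.

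**Theorem 5.3.** *Given $\epsilon,\delta\in(0,1)$, let $m:=\lceil2h\epsilon^{-2}\ln(2hT/\delta)\rceil$. There is an instance of SPOT taking $\mathcal O((h+\log M)\log K)$ time per trial, and a distribution $\rho$ determined by $i_1,\dots,i_T$, with the following properties. Every $\pi_t$ is fair for $\rho$. With probability at least $1-\delta$, $\rho$ is $\epsilon$-close to $\rho^*$. Conditionally on the instances and losses, every fixed policy $\tilde\pi$ that is fair for $\rho$ satisfies*

$$\mathrm{Reg}\le\Big(\frac\Lambda\eta+m\Big)\Psi'(\tilde\pi)+8\eta KT .$$

## 6 Lower Bounds

Both results of this section are proved in Appendix E.

### 6.1 Regret

**Theorem 6.1.** *Fix any tree on $\mathcal V$ and any $\rho$ as in Theorem 5.1. Let $0\le\psi<2N$ be an integer and let $T\ge K(1+\psi)$. For every learner, fair or not, there are an oblivious adversary and a fixed fair policy $\tilde\pi$ with $\Psi(\tilde\pi)\le\psi$ such that*

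$$\mathrm{Reg}\ge\tfrac1{40}\sqrt{(1+\psi)KT}.$$

In this range, then, neither the regret nor the per-trial time of Theorem 5.1 can be improved by more than polylogarithmic factors.

### 6.2 Memory

A *$B$-bit learner* carries a state in $\{0,1\}^B$ from one trial to the next. Once its random bits are fixed, $\pi_t$ is a function of $t$ and the state. The next state is a function of $t$, the state, $i_t$ and $\ell_t$. Thus we grant the learner unlimited time, free storage of its random bits and full-information feedback.

**Theorem 6.2.** *Let $M=K=2$, use a balanced clustering, and suppose that*

$$18(B+2)+1\le\min\{N,T/2\}.$$

*Consider a $B$-bit learner that, on every sequence, has exact empirical parity on all trials with probability one. With comparators of complexity at most $H+2+\ln T$:*

*(a) some adaptive adversary forces* $\ \mathrm{Reg}\ge\dfrac{T}{24\sqrt{B+2}}$;

*(b) some oblivious adversary forces* $\ \mathrm{Reg}\ge\dfrac{T}{144(B+2)}$.

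Against these comparators SPOT has regret $\tilde{\mathcal O}(\sqrt T)$, even for adaptive adversaries. By (a), this requires $\tilde\Omega(\min\{N,T\})$ bits, so the size of the state in Theorem 5.2 is optimal up to logarithms. By (b), oblivious adversaries still require $\tilde\Omega(\min\{N,\sqrt T\})$ bits. We do not know whether (b) is tight.

The cost in Theorem 6.2 is due to exactness. On the sequences used in its proof, a learner with $\mathcal O(\log(NT))$ bits has total loss at most $1$ and violates parity by at most $1/(t-2)$ on each trial $t\ge3$.

## A Literature Review

The closest work is [16], and we know of no faster published algorithm for its applications. We take from it the problem, the idea of raising every group to the largest frequency of each action, and the estimator with frozen branching ratios used in Theorem 5.3.

Other work on fair online learning studies different requirements. These include approximately equal error rates [4], minimum selection rates [6], parity in the long run [7], Lipschitz individual fairness [20] and counterfactual fairness [12]. Without fairness constraints, [10] achieves per-trial time linear in $K$ and logarithmic in $N$ on graphs, and [15] achieves polylogarithmic dependence on $K$ as well.

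Several of our tools are known. Linearising a tree by depth-first search comes from [9], and placing weights on a binary hierarchy of intervals appears in [10]. Unnormalised exponentiated gradient is from [13], and [17] uses it with bandit rewards and partial policies. Its shifted and clipped forms track changing comparators [5, 11]. Replacing projection by rescaling plus a penalty is the gauge reduction of [14]. Our fill step is a version of the rank-one correction for transport plans in [2]. Sampling a gradient to obtain sublinear time goes back at least to [8]. What we add is the formulation of parity as a packing problem that admits two-path updates, and the staggered rounding that keeps empirical parity exact.

Memory lower bounds for learning with experts [18, 19] arise from the difficulty of finding a good expert. In Theorem 6.2 the good policy is found after one mistake, and the difficulty lies in being exactly fair. The trace argument in its proof is the familiar one showing that matrices near the identity have large rank [1].

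## B Analysis

We state the lemmas here and prove them in Appendix C. Let $w_t$ be the weighting at the start of trial $t$, and let $\lambda_t$ be the array $\lambda$ after Step 4. Other quantities refer to trial $t$. Let $\mathbb E_t$ denote expectation given everything up to and including the adversary's choices on that trial. Note that $w_t$ vanishes on inactive nodes.

### B.1 The Policy

**Lemma B.1.** *For all $c$ and $a$,*
$$(1-2\gamma)\,\bar\omega(c,a)\le\omega(c,a)\le U(c,a)+\frac{S(c,a)}{n(\mathcal I_c)}\le\bar\omega(c,a).$$

In particular $d\ge0$. Step 2 therefore samples from the policy

$$\pi_t(c,v,a):=\eta+\frac{1-\gamma}{Z}\Big(\xi(c,v,a)+(Z-\sigma(c,v))\,\phi(c,a)\Big),$$

which is determined before $i_t$ is revealed.

**Lemma B.2.** *The policy $\pi_t$ has statistical parity with respect to $\rho_t$.*

### B.2 The Pseudo-Gradient

Let $u'_t$ equal $u_t$ on the nodes that are active on trial $t$, and zero elsewhere. Define

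$$G_t(I,a):=[\![i_t\in I]\!](1-\ell_t(a)),\qquad r_t:=\langle u'_t,G_t\rangle-\mathbb E_t[1-\ell_t(a_t)].$$

**Lemma B.3.** *We have $\mathrm{Reg}\le\tau\Gamma+\sum_t\mathbb E[r_t]$ and $\sum_t\|(u'_t-u'_{t-1})_+\|_1\le\Gamma$, where $u'_0:=0$.*

If $Z=1$ let $P_t:=0$. Otherwise, with $j$ and $b$ as in Step 4, let

$$P_t(I,a):=K\,\mathbb E_t\big[[\![j\in I,\ b=a]\!]\big].$$

**Lemma B.4.** *If $Z>1$ then $(1-2\gamma)Z\le\langle w_t,P_t\rangle\le Z$ and $\langle u'_t,P_t\rangle\le1$.*

This lets us bound $r_t$ by a linear expression.

**Lemma B.5.** *We have $r_t\le3\gamma+\mathbb E_t\langle u'_t-w_t,\lambda_t\rangle$.*

**Lemma B.6.** *Every entry of $\eta\lambda_t$ is at most $1$, and $\mathbb E_t\langle w_t+\theta,\lambda_t^2\rangle\le4K$, where the square is entrywise.*

### B.3 The Update

Define the potential

$$F(u,w):=\sum_{I,a}\Big(w(I,a)-(u(I,a)+\theta)\ln\big(1+w(I,a)/\theta\big)\Big).$$

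**Lemma B.7.** *We have*
$$\eta\langle u'_t-w_t,\lambda_t\rangle\le F(u'_t,w_t)-F(u'_t,w_{t+1})+\eta^2\langle w_t+\theta,\lambda_t^2\rangle+\eta^2K .$$

**Lemma B.8.** *We have $\sum_t\big(F(u'_t,w_t)-F(u'_t,w_{t+1})\big)\le\Lambda\Gamma$.*

### B.4 Regret and Running Time

Lemmas B.5 to B.8 give

$$\sum_t\mathbb E[r_t]\le3\gamma T+\frac{\Lambda\Gamma}{\eta}+4\eta KT+\eta KT=\frac{\Lambda\Gamma}{\eta}+8\eta KT .$$

With Lemma B.3 this is the regret bound of Theorem 4.1. Lemma B.2 gives parity, and the next lemma completes the proof.

**Lemma B.9.** *SPOT can be implemented within the time and space stated in Theorem 4.1.*

## C Proofs of Lemmas

### C.1 Lemma B.1

Exchanging the sums in the definition of $\omega$ gives

$$\omega(c,a)=U(c,a)+\frac{\sum_{I\subseteq\mathcal I_c}n(I)\,w(I,a)}{n(\mathcal I_c)}. \tag{1}$$

In the fixed mode, or if no node inside $\mathcal I_c$ is active, the last three expressions in the lemma are equal.

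Otherwise we are in the empirical mode and $\mathcal I_c$ is active. Every active $I$ has $K\le\gamma n(I)$. Hence, for active $I\subseteq\mathcal I_c$,

$$n(I)\le n^+(I,a)\le(1+\gamma)n(I),\qquad(1-\gamma)n(\mathcal I_c)\le n^-(c,a)\le n(\mathcal I_c).$$

Only active nodes carry weight, so the lemma follows from (1) and $(1-\gamma)/(1+\gamma)\ge1-2\gamma$. ∎

### C.2 Lemma B.2

Since $\sum_aq(a)=Z$, we have

$$\sum_ad(c,a)=Z-\sum_a\omega(c,a)=\sum_v\mu_t(c,v)(Z-\sigma(c,v)).$$

Multiplying by $\phi(c,a)$ shows that $\sum_v\mu_t(c,v)(Z-\sigma(c,v))\phi(c,a)=d(c,a)$. This also holds when $d(c,\circ)=0$. Therefore

$$\sum_v\mu_t(c,v)\pi_t(c,v,a)=\eta+\frac{1-\gamma}{Z}\big(\omega(c,a)+d(c,a)\big)=\eta+\frac{(1-\gamma)q(a)}{Z},$$

which does not depend on $c$. ∎

### C.3 Lemma B.3

For each $(I,a)$, the value $u_t(I,a)$ is at most the total increase of that entry up to trial $t$. So replacing the entry by zero until $I$ is activated does not raise its total increase. This is the second claim.

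The same observation gives $\sum_{I,a}\max_tu_t(I,a)\le\Gamma$. Each node is visited at most $\tau$ times while inactive, so

$$\sum_t\langle u_t-u'_t,G_t\rangle\le\tau\Gamma .$$

The first claim follows because $\langle u_t,G_t\rangle=1-\langle\tilde\pi_t(i_t,\circ),\ell_t\rangle$. ∎

### C.4 Lemma B.4

For $y\in\{w_t,u'_t\}$ we have $\langle y,P_t\rangle=K\,\mathbb E_t[\xi_y(j,b)]$.

Suppose that $Z=R$. Then $\langle y,P_t\rangle=\sum_a\xi_y(j,a)$. This equals $Z$ for $y=w_t$. It is at most $1$ for $y=u'_t$, since $\xi_{u'_t}\le\tilde\pi_t$.

Otherwise $Z=Q$. Let $\kappa(a)$ be the group chosen when $b=a$, and write $\omega_y(c,a):=\sum_v\mu_t(c,v)\xi_y(c,v,a)$. Then

$$\langle y,P_t\rangle=\sum_a\omega_y(\kappa(a),a).$$

For $y=w_t$, Lemma B.1 places this between $(1-2\gamma)Q$ and $Q$.

For $y=u'_t$, let $\tilde q$ be the action distribution that $\tilde\pi_t$ gives to every group of positive probability. Such a group exists, since $Z>1$ implies $t>1$. It suffices to show that $\omega_y(c,a)\le\tilde q(a)$ for all $c$ and $a$.

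For groups of positive probability this follows from $\xi_y\le\tilde\pi_t$. Now let $c$ be an unseen group, so that no node inside it is active. If no active node contains $\mathcal I_c$, then $\omega_y(c,a)=0$. Otherwise the smallest such node is wide and has been visited, so it contains a seen group $\mathcal I_{c'}$. Every active node containing $\mathcal I_c$ then contains $\mathcal I_{c'}$. Hence $\omega_y(c,a)\le\omega_y(c',a)\le\tilde q(a)$. ∎

### C.5 Lemma B.5

The probability that $a_t=a$ and the fill branch is not taken is exactly $p(a)$. Hence

$$\mathbb E_t[\lambda_t]=(G_t-P_t)/Z .$$

Since $\pi_t\ge(1-\gamma)\xi/Z$ and $\langle w_t,G_t\rangle\le\sigma(i_t)\le Z$, we have

$$\mathbb E_t[1-\ell_t(a_t)]\ge\langle w_t,G_t\rangle/Z-\gamma .$$

Using $\langle u'_t,G_t\rangle\le1$, we obtain

$$r_t\le\gamma+\frac{\langle u'_t-w_t,G_t\rangle+(Z-1)\langle u'_t,G_t\rangle}{Z}\le\gamma+\frac{\langle u'_t-w_t,G_t\rangle+Z-1}{Z}.$$

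Finally, $Z-1\le\langle w_t-u'_t,P_t\rangle+2\gamma Z$. This is Lemma B.4 when $Z>1$, and is immediate when $Z=1$. Substituting gives the result. ∎

### C.6 Lemma B.6

Write $\lambda_t=\lambda^+-\lambda^-$ for the contributions of Steps 3 and 4. Both are non-negative, so $\lambda_t^2\le(\lambda^+)^2+(\lambda^-)^2$. Since $p(a)\ge\eta$ and $Z\ge1$, we have $\eta\lambda_t\le\eta\lambda^+\le1$.

For every instance $i$ we have $\sum_{I\ni i}(w_t(I,a)+\theta)\le\xi(i,a)+\eta$. As $\gamma\le1/2$, we also have $\xi(i_t,a)+\eta\le2Zp(a)$. Therefore

$$\mathbb E_t\langle w_t+\theta,(\lambda^+)^2\rangle\le\sum_ap(a)\,\frac{2Zp(a)}{(Zp(a))^2}\le2K .$$

If $Z=1$ then $\lambda^-=0$. Otherwise Lemma B.4 gives $\mathbb E_t[\xi(j,b)]\le Z/K$, so

$$\mathbb E_t\langle w_t+\theta,(\lambda^-)^2\rangle\le\frac{K^2}{Z^2}\Big(\frac ZK+\eta\Big)\le K+K\gamma\le2K .$$

Adding the two bounds gives the result. ∎

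### C.7 Lemma B.7

Fix an entry at an active node, with values $u$, $w$ and $\lambda$ in $u'_t$, $w_t$ and $\lambda_t$. For $x>-\theta$ let

$$f(x):=x-(u+\theta)\ln(1+x/\theta).$$

Let $w':=(w+\theta)e^{\eta\lambda}-\theta$. We have $e^z\le1+z+z^2$ for $z\le1$, so Lemma B.6 gives

$$f(w')-f(w)=(w+\theta)(e^{\eta\lambda}-1)-(u+\theta)\eta\lambda\le\eta(w-u)\lambda+\eta^2(w+\theta)\lambda^2 .$$

The function $f$ is convex and is minimised at $u\in[0,1]$, so clipping does not increase it. Its derivative is at most $1$, so rounding up increases it by at most $\zeta$. At most $2H$ entries are rounded, and $2H\zeta\le2\eta^2\le\eta^2K$.

At an inactive node, $u=w=0$ and the weight does not change, so the same upper bound holds. Summing over all entries gives the result. ∎

### C.8 Lemma B.8

Let $L_t:=\ln(1+w_t/\theta)$ entrywise, so that $0\le L_t\le\Lambda$ and $L_1=0$. Let $A_t$ be the sum of the entries of $w_t-\theta L_t$. Then $A_t\ge0$, $A_1=0$ and $F(u,w_t)=A_t-\langle u,L_t\rangle$. With $u'_{T+1}:=0$, the sum in the lemma equals

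$$-A_{T+1}+\sum_t\langle u'_t-u'_{t+1},L_{t+1}\rangle\le\Lambda\sum_t\|(u'_t-u'_{t+1})_+\|_1 .$$

The sequence $u'_0,\dots,u'_{T+1}$ starts and ends at zero, so its total decrease equals its total increase. By Lemma B.3 this is at most $\Gamma$. ∎

### C.9 Lemma B.9

Fix a balanced binary tree whose leaves are the actions. A *sum tree* for a vector in $\mathbb R^{\mathcal A}$ stores, at each vertex, the sum of the entries below it. Reading or changing an entry takes $\mathcal O(\log K)$ time.

Suppose that a non-negative vector is a constant plus a linear combination, with coefficients of any sign, of $k$ vectors held in sum trees. Its partial sums can be evaluated in $\mathcal O(k)$ time each. So we can sample in proportion to it in $\mathcal O(k\log K)$ time by descending from the root.

**What is stored.**

1. For each node, we store a sum tree for $w(I,\circ)$, with total $W(I)$. We also store $X(I)$, which is $W(I)$ plus the larger value of $X$ at the children of $I$, or just $W(I)$ at a leaf. At the root, $X=R$.
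2. For each action $a$, we store a value $Y(I,a)$ at groups and wide nodes. At a group, $Y(\mathcal I_c,a):=S(c,a)/n^-(c,a)$. At a wide node, it is $w(I,a)$ plus the larger value at the children. At the root, $Y(\mathcal I,a)=\max_c\bar\omega(c,a)$. We keep a sum tree for $Y(\mathcal I,\circ)$, whose total is $Q$. The values for action $a$ are reached from its leaf.
3. For each group, we store a sum tree for $S(c,\circ)$.
4. For each narrow node, we store a sum tree for $n^+(I,\circ)w(I,\circ)$. Subtracting $n(I)W(I)$ from its total gives
$$E(I):=\sum_a\big(n^+(I,a)-n(I)\big)w(I,a)\ge0 .$$
We also store the sum of $E$ over the subtree rooted at $I$.

**Drawing the action.** The vector $\xi(i_t,\circ)$ is a sum of at most $H$ stored vectors. So we can compute $\sigma(i_t)$, run the second branch and compute $p(a_t)$ in $\mathcal O(H\log K)$ time.

For the fill branch let $c:=c_t$. By (1), $d(c,\circ)=d_1+d_2$, where

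$$d_1(a):=q(a)-U(c,a)-\frac{S(c,a)}{n(\mathcal I_c)},\qquad d_2(a):=\frac{\sum_{I\subseteq\mathcal I_c}\big(n^+(I,a)-n(I)\big)w(I,a)}{n(\mathcal I_c)}.$$

Both vectors are non-negative, the first by Lemma B.1. Their totals are available in $\mathcal O(H)$ time. We choose one in proportion to its total, or draw a uniform action if both totals are zero.

The vector $d_1$ is a constant plus a combination of $\mathcal O(H)$ stored vectors, so it can be sampled as above. To sample from $d_2$, we first draw $I\subseteq\mathcal I_c$ in proportion to $E(I)$, using the subtree sums. We then draw $a$ in proportion to $n^+(I,a)w(I,a)-n(I)w(I,a)$, which combines two stored vectors. Either case takes $\mathcal O(H\log K)$ time.

**Step 4.** A maximiser of $\sigma$ is found by descending along $X$, and a maximiser of $\bar\omega(\circ,b)$ by descending along $Y(\circ,b)$. We draw $v$ by descending from $\mathcal I_c$ in proportion to the masses. This descent may stop once no child is active, since inactive nodes are not updated.

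**Updating the weights.** Step 5 changes one action along each of two root-to-leaf paths. For each path, Items 1 and 4 are repaired from the bottom up in $\mathcal O(H\log K)$ time. Only one entry of $S$ and one path of $Y$ change, at a cost of $\mathcal O(H+\log K)$. Activating a node changes nothing, because its weights are zero.

**Updating the counts.** In the empirical mode at most $H$ counts increase. At each narrow node $I$ concerned, $n^+(I,a)$ changes for one action $a$. If $I$ is a group, $n^-$ changes for the same action. We repair one entry in Item 4, one in Item 3 and one path in Item 2, in $\mathcal O(\log(MK))$ time. The sums of $E$ along the visited path are then recomputed in $\mathcal O(H)$ time. The total is $\mathcal O(H\log(MK))$.

**Space.** Everything in Items 1 to 4 starts at zero, as do the counts. We allocate tree vertices when they are first written, and read missing ones as zero. The space is thus bounded both by the total running time and by the full size of the structures, which is $\mathcal O(MNK)$. ∎

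## D Details of Examples

### D.1 Trees with a known distribution

Order $\mathcal V$ by first visit in a depth-first search, and cluster it by repeatedly halving intervals. List the instances group by group, so that every node of $\mathcal T$ is an interval of the list. Then $H=\mathcal O(\log(MN))$. We compute all masses in $\mathcal O(MN)$ time and activate every node, so $\tau=0$. It remains to show that a fair policy $\tilde\pi$ has complexity at most $1+4H\Psi(\tilde\pi)$.

Let $V$ be the sum of $\|\tilde\pi(i,\circ)-\tilde\pi(i',\circ)\|_1$ over consecutive instances $i,i'$ in the list. Pairs within groups contribute at most $2\Psi(\tilde\pi)$, because the search crosses each edge twice.

For the other pairs, let $\tilde q$ be the common action distribution of the groups. Since $\tilde q(a)$ is an average of $\tilde\pi(c,\circ,a)$, every context $v$ satisfies

$$|\tilde\pi(c,v,a)-\tilde q(a)|\le\sum_{(v',v'')\in\mathcal E}|\tilde\pi(c,v',a)-\tilde\pi(c,v'',a)| .$$

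Each group borders at most two others. By the triangle inequality through $\tilde q$, these pairs also contribute at most $2\Psi(\tilde\pi)$. Hence $V\le4\Psi(\tilde\pi)$. This is the step at which fairness removes the dependence on $M$.

Let $\beta(I,a):=\min_{i\in I}\tilde\pi(i,a)$. Define $u:=\beta$ at the root, and $u(I,a):=\beta(I,a)-\beta(J,a)$ when $I$ has parent $J$. Then $u\ge0$, and $\xi_u=\tilde\pi$ by telescoping. The root carries total weight at most $1$. If $J$ has children $I$ and $I'$ then

$$u(I,a)+u(I',a)=|\beta(I,a)-\beta(I',a)| ,$$

which is at most the variation of $\tilde\pi(\circ,a)$ along the interval $J$. Each consecutive pair lies in at most $H$ nodes, so $\|u\|_1\le1+HV$. Theorem 4.1 now gives Theorem 5.1. ∎

### D.2 Empirical statistical parity

Put $u_t(I,\circ):=\tilde\pi_t(I,\circ)$ for $I\in\mathcal P$, and zero elsewhere. The complexity is then at most $|\mathcal P|+\Psi_{\mathcal P}$. Since $\tau\le2/\eta$, $\Lambda\ge1$ and $H=\mathcal O(\log(MN))$, Theorem 4.1 gives the regret and time.

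There are $\mathcal O(\min\{MNK,HT\})$ non-zero weights and counts. Each weight is a multiple of $\zeta$ in $[0,1]$, and each count is at most $T$. So each takes $\mathcal O(\log(MNKT))$ bits, including its index. ∎

### D.3 Hierarchical clusterings with an unknown distribution

We count the visits to narrow nodes. When an internal narrow node $I$ receives its $m$-th visit, we *freeze* it as follows. Let $\hat p_I$ be the fraction of those visits that went to its left child. We activate its children, with masses $\hat p_In(I)$ and $(1-\hat p_I)n(I)$. Groups have mass $1$. Narrow ancestors of $I$ are frozen no later than $I$, so $n(I)$ is available if we work from the top down. This takes $\mathcal O(H)$ time per trial, and we may take $\tau=m$.

Let $p_I$ be the probability of the left child given $I$ under $\rho^*$, or $1/2$ if $\rho^*(I)=0$. Define $\rho$ to have the group probabilities of $\rho^*$. Its branching probability is $\hat p_I$ at nodes that are eventually frozen, and $p_I$ at the other internal narrow nodes.

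Given the instances and losses, SPOT runs in the fixed mode for $\rho$. A fixed policy $\tilde\pi$ has complexity at most $\Psi'(\tilde\pi)$. Theorem 4.1 therefore gives parity, regret and time.

For closeness let $x:=\epsilon^2/(2h)$, and let $\mathrm{kl}$ be the binary relative entropy. Whether $I$ is frozen depends only on which trials visit it. Given those trials, the visits go left independently with probability $p_I$. The Chernoff bound gives

$$\mathbb P\big[I\text{ is frozen and }\mathrm{kl}(\hat p_I\|p_I)>x\big]\le2e^{-mx}\,\mathbb P[I\text{ is frozen}].$$

At most $hT$ nodes are frozen. Summing over $I$, with probability at least $1-2hTe^{-mx}\ge1-\delta$ every frozen node has $\mathrm{kl}(\hat p_I\|p_I)\le x$.

On this event, the chain rule bounds the relative entropy of $\rho$ from $\rho^*$, conditional on any group $c$, by

$$\sum_{\text{frozen }I\subseteq\mathcal I_c}n(I)\,\mathrm{kl}(\hat p_I\|p_I)\le hx .$$

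By Pinsker's inequality the two conditional distributions are within total variation distance $\sqrt{hx/2}=\epsilon/2$. So passing from $\rho$ to $\rho^*$ moves each group's action probabilities by at most $\epsilon/2$, and $\rho$ is $\epsilon$-close to $\rho^*$. ∎

## E Proofs of the Lower Bounds

### E.1 Theorem 6.1

We use Theorem 5.1 of [3]. For every $K\ge2$ and horizon $s$, it gives a distribution over loss sequences in $[0,1]^K$ on which every bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{Ks},s\}$ to the best action in hindsight.

Let $D:=\lfloor\psi/2\rfloor+1$, so that $(1+\psi)/2\le D\le\min\{N,1+\psi\}$. Delete $D-1$ edges of the tree, and pick one context from each of the $D$ components. Fix a group $c$. Present each chosen context, in group $c$, for a block of $s:=\lfloor T/D\rfloor$ trials. Draw the losses of the blocks independently from the distribution above, and give any remaining trials zero loss.

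In group $c$, let $\tilde\pi$ play on each component the best action of the corresponding block. In every other group, let it ignore the context and play the resulting action distribution of group $c$. This policy is fair, and $\Psi(\tilde\pi)\le2(D-1)\le\psi$.

Since $s\ge K$ and $s\ge T/(2D)$, the expected regret is at least

$$\frac D{20}\sqrt{\frac{KT}{2D}}\ge\frac1{40}\sqrt{(1+\psi)KT}.$$

Some fixed loss sequence attains this bound. ∎

### E.2 Theorem 6.2

Let $k:=B+2$ and $n:=18k$. Name the groups and the actions $1$ and $2$, and name $n+1$ of the contexts $0,1,\dots,n$. Draw $x\in\{0,1\}^n$ and $z\in[n]$ uniformly and independently.

**The sequence.** Trial 1 has instance $(2,0)$. For $j\in[n]$, trial $j+1$ has instance $(1,j)$ if $x_j=1$, and $(1,0)$ otherwise. These $n+1$ trials form the *first phase*, and all their losses are zero.

The remaining trials, of which there are at least $T/2$, form the *second phase*. Each has an instance $(1,v_t)$ with $v_t\in[n]$. The correct action is $1$ if $v_t=z$, and $2$ otherwise. The correct action has loss $0$ and the other has loss $1$. Write $f_t(j):=\pi_t(1,j,1)$. The two adversaries differ only in how they choose $v_t$.

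- The adaptive adversary picks $v_t\in[n]$ to maximise $|f_t(v_t)-[\![v_t=z]\!]|$.
- The oblivious adversary independently picks $v_t=z$ with probability $1/2$, and otherwise picks $v_t$ uniformly from $[n]\setminus\{z\}$.

**The comparator.** In group 1 it plays action 1 at $z$ and action 2 elsewhere. In group 2 it plays action 1 with probability $y_t:=\mu_t(1,z)$, taken to be $0$ while group 1 is unseen. It is fair on every trial and has zero loss.

Group 1 is represented by unit weights on the leaf $(1,z)$ and on the siblings along its path from $\mathcal I_1$. This costs at most $H$. Group 2 is represented on the node $\mathcal I_2$. Since $y_1=y_2=0$ and $|y_{t+1}-y_t|\le1/(t-1)$ for $t\ge2$, this costs at most $2+\ln T$. So the complexity is as stated, and the regret equals the learner's expected loss.

**Exact parity confines the learner to a subspace.** There are finitely many sequences with losses in $\{0,1\}$. So, for almost every value of its random bits, the learner is fair on all of them. Fix such a value.

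The state after the first phase partitions $\{0,1\}^n$ into at most $2^B$ classes. With probability at least $1/2$, the class of $x$ has at least $2^{n-B-1}$ elements. Assume that this is so, and let $\mathcal X$ be the span of the vectors $x-x'$ for $x'$ in the class.

An affine subspace of dimension $s$ contains at most $2^s$ points of $\{0,1\}^n$, because it projects injectively onto some $s$ coordinates. Hence $\dim\mathcal X\ge n-B-1$.

Take a trial $t$ of the second phase and any $x'$ in the class. Replace the first phase by that of $x'$, and keep the realised instances and losses of the second phase. The learner passes through the same states in the second phase, so it selects the same policy $\pi_t$.

This policy is fair on both sequences. On each of them, the average of $f_t$ over the $t-2$ earlier contexts of group 1 therefore equals $\pi_t(2,0,1)$. Subtracting the two equations gives

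$$\sum_{j\in[n]}(x_j-x'_j)\big(f_t(j)-f_t(0)\big)=0 .$$

So, throughout the second phase, the vector $(f_t(j))_{j\in[n]}$ lies in

$$\mathcal U:=\mathcal X^\perp+\mathbb R\mathbf 1,\qquad\dim\mathcal U\le k .$$

The subspace $\mathcal U$ depends only on $x$ and the learner's random bits. In particular it does not depend on $z$.

**A small subspace isolates few contexts.** Call $j\in[n]$ *isolated* if some $f\in\mathcal U$ has

$$f(j)\ge\tfrac12\qquad\text{and}\qquad\sum_{j'\ne j}f(j')^2\le2 .$$

Let $\Pi$ be the orthogonal projection onto $\mathcal U$, and let $e_j$ be the $j$-th basis vector. For such an $f$ we have $f(j)=\langle f,\Pi e_j\rangle$, so the Cauchy–Schwarz inequality gives

$$\|\Pi e_j\|_2^2\ge\frac{f(j)^2}{\|f\|_2^2}\ge\frac{1/4}{1/4+2}=\frac19 .$$

Since $\sum_j\|\Pi e_j\|_2^2=\dim\mathcal U\le k$, at most $9k=n/2$ contexts are isolated. Hence, with probability at least $1/4$, the class of $x$ is large and $z$ is not isolated. On this event, every trial of the second phase satisfies

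$$f_t(z)<\tfrac12\qquad\text{or}\qquad\sum_{j\in[n]\setminus\{z\}}f_t(j)^2>2 . \tag{2}$$

**The loss.** On a trial of the second phase, the loss of the policy is

$$\langle\pi_t(i_t,\circ),\ell_t\rangle=|f_t(v_t)-[\![v_t=z]\!]| ,$$

and this has the same expectation as $\ell_t(a_t)$.

Against the adaptive adversary, (2) shows that this loss is at least

$$\min\{1/2,\sqrt{2/n}\}=\frac1{3\sqrt k}.$$

The expected regret is thus at least $\frac14\cdot\frac T2\cdot\frac1{3\sqrt k}=\frac{T}{24\sqrt k}$.

Against the oblivious adversary, its expectation over $v_t$ is

$$\frac{1-f_t(z)}2+\frac1{2(n-1)}\sum_{j\in[n]\setminus\{z\}}f_t(j).$$

Since $f_t(j)\ge f_t(j)^2$, (2) shows that this is at least $\min\{1/4,1/(n-1)\}\ge1/n$. The expected regret is thus at least $\frac14\cdot\frac T2\cdot\frac1{18k}=\frac T{144k}$.

In each case some fixed value of the adversary's randomness attains the bound. This proves (a) and (b). ∎

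Finally we verify the remark that follows the theorem. Consider the learner that plays action 2 everywhere until it first incurs a loss. This happens on the first occurrence of $z$ in the second phase, and it reveals $z$. From then on the learner copies the comparator, except that it counts only the second-phase occurrences of $z$. It stores $z$ and one counter, and its total loss is at most $1$. Its count is short by $x_z\le1$, so its parity error on trial $t\ge3$ is at most $1/(t-2)$.
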